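\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}

\begin{document}

\title[Symbolic Models for Impulsive Systems: A Short Proof]
{A Short Proof of the Alternating Simulation Theorem for a Class of
Impulsive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Swikir, Girard and Zamani related a sampled-data impulsive system to its
symbolic model by an alternating simulation function, defined on pairs of
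states with equal jump counters. Their theorem assumes an incremental
Lyapunov-like function, a triangle-type inequality for it, and a dwell-time
condition, and their proof treats three stability regimes separately. In this
note, we prove the theorem under the same assumptions with one estimate for
all regimes. The dwell-time condition says that an explicit interval is
nonempty, every point of this interval gives an alternating simulation
function, and the original functions correspond to three choices of the
point. The required bound along flows is proved directly. Finally, we use a
storage-delivery model to show that the interval cannot be enlarged in
general.
\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces the states and inputs of a control system by
discrete sets, so that controllers can be computed by algorithms on graphs.
To transfer such a controller to the original system, one needs a formal link
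between the two, for instance an approximate alternating simulation relation
\cite{PT}. These relations are often obtained as sublevel sets of simulation
functions.

For switched systems with a dwell time, Girard, Pola and Tabuada \cite{GPT}
built symbolic models whose states carry a counter of elapsed time. The
construction for impulsive systems is due to Swikir, Girard and Zamani
\cite{SGZ}. Their main result \cite[Theorem 15]{SGZ} gives an alternating
simulation function by one of three formulas, according to whether flows,
jumps, or both are contracting. The same three formulas appear in the later
extensions to networks, \cite[Theorem 4.6]{BSJS} and \cite[Theorem 4.5]{S}.
The only proof known to us is the one in \cite{SGZ}. It first derives a bound
along flows from a lemma on nonsmooth Lyapunov functions in \cite{HLT} and a
comparison theorem. It then makes six computations, one for each regime and
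each type of transition, and finally checks regime by regime that the
resulting rate is below one.

This note gives a shorter proof of that theorem, with the same hypotheses
(Assumptions \ref{a1} and \ref{a2} and the dwell-time condition
\eqref{dwell}) and the same conclusion. First, we prove the bound along flows
by averaging over translates of a trajectory. Beyond calculus and basic facts
on ordinary differential equations, this uses only Rademacher's theorem and
dominated convergence. Second, we multiply the Lyapunov-like function by
$e^{\theta l}$, where $l$ is the counter, and leave the real number $\theta$
free. One inequality then replaces the six computations, and it is a
contraction when $\theta$ lies in an interval whose nonemptiness is exactly
the dwell-time condition. Finally, we show on the example of \cite{SGZ} that
no other exponent works in general.

The tools are not new. Exponential clock weights are used for hybrid systems
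in \cite{LNT} and \cite[Section 4]{MYL}, and the functions in \cite{SGZ} are
of this kind. A single dwell-time inequality covering both unstable flows and
unstable jumps appears in \cite{HLT}. Local averaging is the classical way of
smoothing a Lyapunov function \cite{W,LSW}. Our contribution is to arrange
these ideas into a short, self-contained proof.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and $[a;b]$ for the set of integers
from $a$ to $b$. The class $\Kinf$ consists of the continuous, strictly
increasing, unbounded functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero.
For $S\subseteq\R^n$, put $[S]_\eta=S\cap\eta\Z^n$ if $\eta>0$, and
$[S]_0=S$. Every point of $\R^n$ is within distance $\eta$ of a point of
$[\R^n]_\eta$.

\subsection{Nonlinear Impulsive Systems}
The systems under study are those of \cite{SGZ}.

\begin{definition}
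An impulsive system $\Sigma$ is given by an input set $\UU\subseteq\R^m$,
locally Lipschitz maps $f,g:\R^n\times\UU\to\R^n$, a period $\tau>0$, and
integers $1\le p_1\le p_2$. Under an input $\nu:\R_{\ge0}\to\UU$, its
right-continuous state obeys
\[
\dot{\mathbf x}(t)=f(\mathbf x(t),\nu(t))\quad(t\notin\Omega),\qquad
\mathbf x(t)=g(\mathbf x(t^-),\nu(t))\quad(t\in\Omega),
\]
where the impulse times $\Omega=\{t_0,t_1,\dots\}$ satisfy
$(t_{k+1}-t_k)/\tau\in[p_1;p_2]$.
\end{definition}

For a constant $u\in\UU$, we denote by $t\mapsto\varphi_t(x,u)$ the maximal
solution of $\dot{\mathbf x}=f(\mathbf x,u)$ starting at $x$. Under the
assumptions of Section \ref{main} it exists for all $t\ge0$ (Remark
\ref{complete}).

\section{Transition Systems and Alternating Simulation Functions}

Both the sampled system and its symbolic model will be objects of the
following kind.

\begin{definition}
A transition system $T=(X,X_0,U,\TF,Y,\op)$ has states $X$, initial states
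$X_0\subseteq X$, inputs $U$, a set of successors $\TF(x,u)\subseteq X$ for
each $(x,u)\in X\times U$, and an output map $\op:X\to Y$. Inputs and outputs
lie in normed spaces.
\end{definition}

\begin{definition}\label{asf}
Let $T$ and $\hat T=(\hat X,\hat X_0,\hat U,\hat\TF,Y,\hat\op)$ be transition
systems, and let $D\subseteq X\times\hat X$. We call $\SF:D\to\R_{\ge0}$ an
alternating simulation function from $\hat T$ to $T$ if there are
$\tilde\alpha\in\Kinf$, $\tilde\sigma\in(0,1)$,
$\tilde\rho_u\in\Kinf\cup\{0\}$ and $\tilde\varepsilon\ge0$ such that every
$(x,\hat x)\in D$ has two properties. First,
\begin{equation}\label{sf1}
\tilde\alpha(\|\op(x)-\hat\op(\hat x)\|)\le\SF(x,\hat x).
\end{equation}
Second, for each $\hat u\in\hat U$ there is $u\in U$ such that each
$x^+\in\TF(x,u)$ admits $\hat x^+\in\hat\TF(\hat x,\hat u)$ with
$(x^+,\hat x^+)\in D$ and
\begin{equation}\label{sf2}
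\SF(x^+,\hat x^+)\le\tilde\sigma\SF(x,\hat x)+\tilde\rho_u(\|\hat u\|)
+\tilde\varepsilon.
\end{equation}
\end{definition}

\begin{remark}
This is \cite[Definition 3]{SGZ} with the domain made explicit. That
definition is written for $D=X\times\hat X$, but the function in
\cite[Theorem 15]{SGZ} is defined, and its properties are verified, only on
pairs of states with equal counters. We use that same domain, which suffices
for obtaining a relation. Indeed, if $\tilde\rho_u=0$, then \eqref{sf2}
preserves the subset of $D$ on which
$\SF\le\tilde\varepsilon/(1-\tilde\sigma)$, and \eqref{sf1} bounds the output
error on it by $\tilde\alpha^{-1}(\tilde\varepsilon/(1-\tilde\sigma))$. This
subset is therefore an approximate alternating simulation relation.
\hfill$\diamond$
\end{remark}

\section{Construction of Symbolic Models}\label{main}

Let $\mathcal U_\tau$ be the set of bounded inputs $\nu:\R_{\ge0}\to\UU$ that
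are constant on each interval $[k\tau,(k+1)\tau)$, $k=0,1,\dots$. The two
definitions and two assumptions of this section are taken from \cite{SGZ}. We
begin with the sampled system, in which a counter $l$ records the number of
periods since the last jump.

\begin{definition}\label{concrete}
The transition system $T_\tau(\Sigma)$ has states $X=\R^n\times[0;p_2]$,
initial states $\R^n\times\{0\}$, inputs $\mathcal U_\tau$, and output
$\op(x,l)=x\in\R^n$. The successors of $(x,l)$ under $\nu$ are:
\begin{itemize}
\item (flow) $(\varphi_\tau(x,\nu(0)),\,l+1)$, if $l\in[0;p_2-1]$;
\item (jump) $(g(x,\nu(0)),\,0)$, if $l\in[p_1;p_2]$.
\end{itemize}
\end{definition}

\begin{assumption}\label{a1}
There are a locally Lipschitz $V:\R^n\times\R^n\to\R_{\ge0}$, functions
$\underline\alpha,\overline\alpha,\rho_{u_c},\rho_{u_d}\in\Kinf$, and numbers
$\kappa_c\in\R$, $\kappa_d>0$ such that, for all $u,\hat u\in\UU$,
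\begin{gather}
\underline\alpha(\|x-\hat x\|)\le V(x,\hat x)
\le\overline\alpha(\|x-\hat x\|),\label{c1}\\
\frac{\partial V}{\partial x}(x,\hat x)f(x,u)
+\frac{\partial V}{\partial\hat x}(x,\hat x)f(\hat x,\hat u)
\le-\kappa_cV(x,\hat x)+\rho_{u_c}(\|u-\hat u\|),\label{c2}\\
V(g(x,u),g(\hat x,\hat u))\le\kappa_dV(x,\hat x)
+\rho_{u_d}(\|u-\hat u\|).\label{c3}
\end{gather}
Here \eqref{c1} and \eqref{c3} hold for all $(x,\hat x)\in\R^{2n}$, and
\eqref{c2} holds for almost all.
\end{assumption}

\begin{assumption}\label{a2}
For some $\hat\gamma\in\Kinf$ and all $x,y,z\in\R^n$,
\begin{equation}\label{tri}
V(x,y)\le V(x,z)+\hat\gamma(\|y-z\|).
\end{equation}
\end{assumption}

The next lemma integrates \eqref{c2}. A trajectory may stay inside the null
set where \eqref{c2} is unavailable, so we average over its translates.

\begin{lemma}\label{flow}
Let Assumption \ref{a1} hold. For all $x,\hat x\in\R^n$, $u,\hat u\in\UU$,
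and $t\ge0$ such that both solutions below exist on $[0,t]$,
\[
V(\varphi_t(x,u),\varphi_t(\hat x,\hat u))\le e^{-\kappa_ct}V(x,\hat x)
+\rho_{u_c}(\|u-\hat u\|)\int_0^te^{-\kappa_cs}\,ds.
\]
\end{lemma}

\begin{proof}
The $C^1$ curve $z(s)=(\varphi_s(x,u),\varphi_s(\hat x,\hat u))$,
$s\in[0,t]$, solves $\dot z=F(z)$, where
$F(y,\hat y)=(f(y,u),f(\hat y,\hat u))$. For $0<r\le1$, let
$\langle\cdot\rangle$ be the mean over $h\in[-r,r]^{2n}$, and put
$v_r(s)=\langle V(z(s)+h)\rangle$.

Fix $s$. For almost every $h$, the function $V$ is differentiable at $z(s)+h$
(Rademacher's theorem) and \eqref{c2} holds there. Since $V$ and $F$ are
Lipschitz on bounded sets, dominated convergence lets us differentiate under
the mean, and replacing $F(z(s))$ by $F(z(s)+h)$ costs at most $Cr$, with $C$
independent of $s$ and $r$. Thus, for every $s$,
\[
\dot v_r(s)=\big\langle\nabla V(z(s)+h)\,F(z(s))\big\rangle
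\le-\kappa_cv_r(s)+\rho_{u_c}(\|u-\hat u\|)+Cr.
\]
Multiply by $e^{\kappa_c(s-t)}$, integrate over $[0,t]$, and let $r\to0$.
Since $v_r(s)\to V(z(s))$, the claim follows.
\end{proof}

The symbolic model follows the same two rules as $T_\tau(\Sigma)$ and rounds
the result to a grid.

\begin{definition}\label{symbolic}
For quantization parameters $\eta,\mu\ge0$, the symbolic model
$\hat T_\tau(\Sigma)$ has states $\hat X=[\R^n]_\eta\times[0;p_2]$, initial
states $[\R^n]_\eta\times\{0\}$, inputs $\hat U=[\UU]_\mu$, and output
$\hat\op(\hat x,l)=\hat x\in\R^n$. The successors of $(\hat x,l)$ under
$\hat u$ are the following elements of $\hat X$:
\begin{itemize}
\item (flow) $(\hat x^+,l+1)$ with
$\|\hat x^+-\varphi_\tau(\hat x,\hat u)\|\le\eta$, if $l\in[0;p_2-1]$;
\item (jump) $(\hat x^+,0)$ with $\|\hat x^+-g(\hat x,\hat u)\|\le\eta$, if
$l\in[p_1;p_2]$.
\end{itemize}
\end{definition}

From now on, $D\subseteq X\times\hat X$ is the set of pairs
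$((x,l),(\hat x,l))$ with equal counters. Part (b) of the following result is
\cite[Theorem 15]{SGZ}.

\begin{theorem}\label{thm}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that
\begin{equation}\label{dwell}
\ln\kappa_d-\kappa_c\tau l<0\qquad\text{for }l\in\{p_1,p_2\}.
\end{equation}
Then the following functions on $D$ are alternating simulation functions from
$\hat T_\tau(\Sigma)$ to $T_\tau(\Sigma)$:
\begin{itemize}
\item[(a)] $\VV_\theta((x,l),(\hat x,l))=e^{\theta l}V(x,\hat x)$, for every
$\theta$ in the open interval
\[
\Theta=\Big(\max\Big\{\frac{\ln\kappa_d}{p_1},\frac{\ln\kappa_d}{p_2}\Big\},
\ \kappa_c\tau\Big);
\]
\item[(b)] in particular, for some $0<\epsilon<1$ and $\delta>p_2$,
\[
\VV((x,l),(\hat x,l))=
\begin{cases}
V(x,\hat x)&\text{if }\kappa_d<1,\ \kappa_c>0,\\
V(x,\hat x)\,e^{\kappa_c\tau\epsilon l}&\text{if }\kappa_d\ge1,\ \kappa_c>0,\\
V(x,\hat x)\,\kappa_d^{l/\delta}&\text{if }\kappa_d<1,\ \kappa_c\le0.
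\end{cases}
\]
\end{itemize}
\end{theorem}

The remaining combination, $\kappa_d\ge1$ and $\kappa_c\le0$, contradicts
\eqref{dwell}.

\begin{proof}
(a) Take $\tilde\alpha=\min\{1,e^{\theta p_2}\}\,\underline\alpha$,
$\tilde\rho_u=0$,
$\tilde\varepsilon=\max\{1,e^{\theta p_2}\}\,\hat\gamma(\eta)$, and
\begin{equation}\label{sigma}
\tilde\sigma=\max\{e^{\theta-\kappa_c\tau},\ \kappa_de^{-\theta p_1},\
\kappa_de^{-\theta p_2}\}.
\end{equation}
Then $\theta\in\Theta$ means exactly that $\tilde\sigma<1$, and \eqref{c1}
gives \eqref{sf1}.

Given $((x,l),(\hat x,l))\in D$ and $\hat u\in\hat U$, choose
$\nu\equiv\hat u$. Any successor of $(x,l)$ has the form $(G(x),l^+)$, where
\[
(G,l^+,k)=(\varphi_\tau(\cdot,\hat u),\,l+1,\,e^{-\kappa_c\tau})
\quad\text{or}\quad(g(\cdot,\hat u),\,0,\,\kappa_d),
\]
and $V(G(x),G(\hat x))\le kV(x,\hat x)$ by Lemma \ref{flow} or \eqref{c3}.
Let $\hat x^+$ be a grid point within $\eta$ of $G(\hat x)$. Since the
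counters agree, $(\hat x^+,l^+)$ is a successor of $(\hat x,l)$ under
$\hat u$. By \eqref{tri},
\begin{equation}\label{key}
e^{\theta l^+}V(G(x),\hat x^+)
\le e^{\theta l^+}\big(kV(x,\hat x)+\hat\gamma(\eta)\big)
\le ke^{\theta(l^+-l)}\cdot e^{\theta l}V(x,\hat x)+\tilde\varepsilon.
\end{equation}
The factor $ke^{\theta(l^+-l)}$ is either $e^{\theta-\kappa_c\tau}$ or
$\kappa_de^{-\theta l}$ with $l\in[p_1;p_2]$. The latter is monotone in $l$,
so both are at most $\tilde\sigma$. This proves \eqref{sf2}.

(b) Dividing \eqref{dwell} by $l$ shows that $\Theta$ is nonempty. The three
functions are $\VV_\theta$ with $\theta=0$, $\theta=\epsilon\kappa_c\tau$ and
$\theta=(\ln\kappa_d)/\delta$. Under the respective sign conditions, the
first exponent lies strictly between the endpoints of $\Theta$, the second
tends to the right endpoint from below as $\epsilon\uparrow1$, and the third
tends to the left endpoint $(\ln\kappa_d)/p_2$ from above as
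$\delta\downarrow p_2$. Hence each can be taken in $\Theta$, and (a) applies.
\end{proof}

\begin{remark}\label{complete}
Definitions \ref{concrete} and \ref{symbolic} presuppose, as in \cite{SGZ},
that $\varphi_\tau$ is defined. This follows from Assumption \ref{a1}.
Suppose that $t\mapsto\varphi_t(x,u)$ had a finite maximal interval $[0,2s)$.
Apply Lemma \ref{flow}, with $\hat u=u$, to the initial states
$\varphi_s(x,u)$ and $x$. By \eqref{c1}, the difference
$\varphi_{s+t}(x,u)-\varphi_t(x,u)$ is bounded for $t\in[0,s)$. The solution
is bounded on $[0,s]$, hence on $[0,2s)$, which contradicts maximality.
\hfill$\diamond$
\end{remark}

\begin{remark}
The same estimate gives the reverse direction, stated in
\cite[Remark 16]{SGZ}. Suppose, as is done there, that every point of $\UU$
is within $\mu$ of a point of $\hat U$. Given $\nu$, choose $\hat u\in\hat U$
with $\|\nu(0)-\hat u\|\le\mu$, and answer each symbolic transition by the
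concrete transition of the same type. By Lemma \ref{flow} and \eqref{c3},
estimate \eqref{key} holds for this pair of successors once
$\hat\gamma(\eta)$ is replaced, there and in $\tilde\varepsilon$, by
\[
\hat\gamma(\eta)+\max\Big\{\rho_{u_c}(\mu)\int_0^\tau e^{-\kappa_cs}\,ds,\
\rho_{u_d}(\mu)\Big\}.
\]
So the functions of Theorem \ref{thm}, with their arguments exchanged, are
also alternating simulation functions from $T_\tau(\Sigma)$ to
$\hat T_\tau(\Sigma)$. \hfill$\diamond$
\end{remark}

We close the section by comparing constants. For the functions in (b), our
$\tilde\sigma$ and $\tilde\rho_u$ equal those in the proof in \cite{SGZ}, and
our $\tilde\varepsilon$ is no larger. The functions $\tilde\alpha$ agree in
the first and third regimes. In the second we have
$\tilde\alpha=\underline\alpha$, whereas that proof has
$e^{\kappa_c\tau\epsilon p_1}\underline\alpha$. The latter violates
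\eqref{sf1} at $l=0$ whenever $V(x,\hat x)=\underline\alpha(\|x-\hat x\|)>0$.
This slip does not affect the statement of the theorem.

\section{Case study: A storage-delivery process model}

Consider the storage-delivery dynamics of \cite[Section 5]{SGZ},
\[
f(x,u)=ax+cu,\qquad g(x,u)=bx+du,\qquad x\in\R,
\]
with $b,c,d\ne0$. We take $\UU=[-1,1]$ and $\mu=1$, so that
$\hat U=\{-1,0,1\}$. Assumptions \ref{a1} and \ref{a2} hold with
$V(x,\hat x)=|x-\hat x|$, $\kappa_c=-a$, $\kappa_d=|b|$,
$\rho_{u_c}(s)=|c|s$, $\rho_{u_d}(s)=|d|s$, and
$\underline\alpha(s)=\overline\alpha(s)=\hat\gamma(s)=s$.

For this system, $\VV_\theta$ is an alternating simulation function from
$\hat T_\tau(\Sigma)$ to $T_\tau(\Sigma)$ \emph{only if} $\theta\in\Theta$.
To see this, take $\hat x=0$ and $\hat u=0$, so that every symbolic successor
has $|\hat x^+|\le\eta$, and let $x\to+\infty$. Uniformly in $\nu$, the flow
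from $l=0$ gives $|x^+|=e^{a\tau}x+O(1)$, and the jump from
$l\in\{p_1,p_2\}$ gives $|x^+|=|b|x+O(1)$. Dividing \eqref{sf2} by
$e^{\theta l}x$ and passing to the limit, we find that any admissible rate is
at least the maximum in \eqref{sigma}. That maximum must therefore be below
one, that is, $\theta\in\Theta$. Thus neither the interval $\Theta$ nor the
rate \eqref{sigma} can be improved in general.

Table \ref{tab} lists $\Theta$ for the three parameter sets of \cite{SGZ},
together with the full range of admissible $\epsilon$ or $\delta$.

\begin{table}[h]
\centering
\begin{tabular}{rrcccc}
\toprule
$a$&$b$&$p_1$&$p_2$&$\Theta$&Parameter in Theorem \ref{thm}(b)\\
\midrule
$-0.2$&$0.90$&$1$&$5$&$(-0.0211,\ 0.04)$&none\\
$-0.3$&$1.01$&$5$&$7$&$(0.0020,\ 0.06)$&$0.0332<\epsilon<1$\\
$0.2$&$0.85$&$1$&$2$&$(-0.0813,\ -0.04)$&$2<\delta<4.06$\\
\bottomrule
\end{tabular}
\medskip
\caption{Admissible exponents for $\tau=0.2$, with endpoints rounded.}
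\label{tab}
\end{table}

\section{Conclusion}

We gave a self-contained proof of the theorem of Swikir, Girard and Zamani
under its original assumptions. Once the exponent of the counter weight is
left free, the three stability regimes follow from the single estimate
\eqref{key}, and the dwell-time condition is the statement that an admissible
exponent exists. For the storage-delivery model, the argument finds every
admissible exponent and the best rate for each.

\end{document}
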